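\documentclass{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\bu}{\mathbf u}

\title{Constant Function Market Making, Redistribution\\ and the Welfare Cost of Path Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-run social welfare of risk-averse traders who visit a market maker once each, with independent random endowments, in a smooth and regular exchange economy. A convex constant function market maker (CFMM) of any shape and liquidity redistributes at most a constant times the value that traders lose. Hence it cannot beat the Walrasian equilibrium when marginal utilities of wealth are sufficiently close, although Uniswap can when they are far apart. The welfare bound extends to non-convex CFMMs if preferences are homothetic and net trades have a regular density and mean zero at each wealth level. In contrast, we construct a path-dependent market maker that strictly beats the Walrasian equilibrium whenever almost every agent trades and the mean marginal utility of wealth varies with the net trade. It has finite initial reserves, and no trader gains by splitting a trade into consecutive orders. In a natural class of economies it therefore beats every CFMM.
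\end{abstract}

\section{Introduction}

Constant function market makers (CFMMs) are the standard design for exchange on a blockchain. One reason is path independence: an anonymous user gains nothing by cutting a trade into pieces. Axiomatic treatments take this property as a starting point \cite{FPW,SKM}. Mazorra and Della Penna \cite{MDP}, building on \cite{FDR}, evaluate a CFMM by the long-run average utility of traders with random endowments. They use the Walrasian equilibrium as their benchmark, ask which trading function maximizes welfare in a given economy, and propose looking for variations of CFMMs with higher welfare.

For risk-neutral traders the Walrasian allocation is first best. For risk-averse traders it is not, since moving wealth to unlucky agents raises welfare, and a market with nonlinear prices can do this \cite{DKA}. On the other hand, nonlinear prices tend to unravel when agents can add up trades or trade again \cite{SV,Ham}. These classical arguments concern static markets, whereas a market maker has a state. In this paper we study what the state allows, under the smoothness and regularity assumptions of Section~\ref{sec:walras}.

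We first show that a convex CFMM can redistribute only a constant multiple of the value that it takes from traders as a whole. The constant is independent of the curve and of the liquidity (Theorem~\ref{thm:convex}). For homothetic preferences and a regular density of net trades, the same holds for every CFMM, up to a linear term (Theorem~\ref{thm:all}). As a consequence, for homothetic preferences and small risk aversion, the supremum of welfare over convex CFMMs is exactly the Walrasian welfare. Some restriction is necessary: with enough inequality, a Uniswap pool of finite depth does strictly better (Proposition~\ref{prop:uni}).

Our main result is that this barrier is not caused by order splitting. If almost every agent trades, then every smooth, resource-balanced nonlinear tariff that leaves non-traders alone can be implemented, on average and to first order, by a market maker at which splitting is never profitable (Theorem~\ref{thm:impl}). Such a market maker beats the Walrasian equilibrium as soon as the mean marginal utility of wealth varies with the net trade (Theorem~\ref{thm:beat}). Corollary~\ref{cor:sep} gives economies where it beats every CFMM, convex or not. The construction uses knowledge of the economy and is perturbative, so the gain is strictly positive but may be small. We do not identify the best CFMM when risk aversion is large.

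The closest work on curve design is \cite{GRGM}, which minimizes the rate of failed trades for an exogenous order flow. In \cite{HWW}, two agents can both exceed their Walrasian utilities because the pool changes its inventory. That effect disappears from our long-run averages, since the initial reserves are finite.

\section{Preliminaries}

\subsection{Welfare in the exchange economy}\label{sec:walras}

There are $l\ge2$ assets. Players share a utility function $U$ and have endowments $\Delta\sim\D$. At price $p$ a player demands $\zeta(\Delta,p)$, and her net trade is $z(\Delta,p)=\zeta(\Delta,p)-\Delta$. Fix a \textbf{Walrasian equilibrium} $p^\star$ in the open unit simplex, so that $\E z(\Delta,p^\star)=0$. Write
\[
z=z(\Delta,p^\star),\qquad \omega=p^\star\cdot\Delta,\qquad H=\{y:p^\star\cdot y=0\},\qquad d=l-1 .
\]
Let $\bu=\E\Delta/\E\omega$, and let $Px=x-(p^\star\cdot x)\bu$ be the projection onto $H$ along $\bu$. The money-metric utility and the utility of wealth are
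\[
m(x)=\min\{p^\star\cdot x':U(x')\ge U(x)\},\qquad f(w)=\max\{U(x):p^\star\cdot x=w\}.
\]
Thus $U=f\circ m$, and $m$ depends on $U$ only through its indifference sets. The \textbf{Walrasian welfare} is $W^\star=\E f(\omega)$. A player's \textbf{marginal utility of wealth} is $\beta=f'(\omega)$. We assume throughout:
\begin{itemize}
\item[(A1)] $U$ is smooth on $\R^l_{++}$, $\nabla U\gg0$, and $D^2U$ is negative definite on $\nabla U^\perp$. The upper contour sets of $U$ are convex and closed in $\R^l$. The support of $\D$ is a compact subset of $\R^l_{++}$.
\item[(A2)] The equilibrium is regular, that is, $J=\E D_pz(\Delta,p^\star)$ has rank $d$. The support of $z$ spans $H$.
\item[(A3)] $f$ is concave, which is automatic if $U$ is. No asset is dispensable: for each $a>0$, we have $\limsup m(x)/(p^\star\cdot x)<1$ as $|x|\to\infty$ with $\min_ix_i\le a$.
\end{itemize}
Under (A1), demand is smooth in prices and wealth, and the Slutsky matrix is negative definite transversally to the price \cite{MC}. Homogeneity and Walras' law give $Jp^\star=0$ and $p^{\star\top}J=0$, so $J$ maps $H$ bijectively to itself.

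Preferences are \textbf{homothetic} if $m$ is homogeneous of degree one. In that case $m$ is concave, $\zeta(\Delta,p^\star)=\omega\bu$, and both the rank condition and the second part of (A3) follow from (A1).

\textbf{Example}: A \emph{product economy} has homothetic preferences and $\Delta=\omega(\bu+\xi)$, where $\xi\in H$ has mean zero and is independent of the wealth $\omega$. Then $z=-\omega\xi$. It has \emph{risk aversion} $\gamma$ if $f'(w)=w^{-\gamma}$. For instance, $U=\frac12(\log x_1+\log x_2)$ has $\gamma=1$.

\subsection{Constant function and split-proof market makers}

A \textbf{market maker} starts with reserves $R_0\in\R^l_+$. Before order $t$ it offers a closed set $K_t\subseteq\R^l_+$ of admissible reserves. This set contains $R_{t-1}$ and is determined by the previous orders. An order is a choice of $R_t\in K_t$.

\begin{definition}
A market maker is a \textbf{CFMM} if $K_t$ is a fixed set $K$, for instance $K=\{R:C(R)\ge C(R_0)\}$. It is \textbf{split-proof} if $K_{t+1}\subseteq K_t$ after every sequence of orders. It is \textbf{convex} if every $K_t$ is convex.
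\end{definition}

As in \cite{MDP}, CFMMs have no fees. Split-proofness is the path deficiency of \cite{AC}, with sets that may depend on the whole history. It says that whatever consecutive orders can achieve, a single order can achieve too. Every CFMM is split-proof.

\section{Redistribution in constant function market makers}

\subsection{Model}

Traders with independent endowments $\Delta_t\sim\D$ arrive one at a time. Trader $t$ chooses $R_t\in K_t$ to maximize the utility of $x_t=\Delta_t+R_{t-1}-R_t$, and then leaves. All rules, including tie-breaking, are measurable.

\begin{definition}
The \textbf{average social welfare} is $\WF=\limsup_T\frac1T\sum_{t\le T}\E U(x_t)$. The \textbf{gain} of type $\Delta$ and the \textbf{loss} of the market maker's users are
\[
g_T(\Delta)=\frac1T\sum_{t\le T}\E[m(x_t)\mid\Delta_t=\Delta]-p^\star\cdot\Delta,\qquad L_T=-\E g_T(\Delta).
\]
\end{definition}

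Both are measured in money, relative to the Walrasian allocation. All our lower bounds on $\WF$ also hold with $\liminf$.

\textbf{Observation}: At a split-proof market maker, $x_t\gg\Delta_t$ is impossible for $t\ge2$. Otherwise trader $t-1$ would have preferred $R_t\in K_{t-1}$ to $R_{t-1}$.

A planner who can prevent splitting can use a tariff of size $\delta$ to obtain gains of order $\delta$ at a loss of order $\delta^2$. The next two theorems show that a CFMM cannot. In both, $\kappa>0$ depends only on $\D$, $p^\star$ and the indifference sets of $U$. The terms $O(1/T)$ also depend on $R_0$.

\begin{theorem}\label{thm:convex}
There is $\kappa$ such that every convex split-proof market maker, and in particular every convex CFMM, satisfies
\[
\E|g_T|\le\kappa L_T+O(1/T).
\]
\end{theorem}

We say that $z$ has a \textbf{regular density} if it has a density $\rho$ on $H$ such that $\sqrt\rho$ is Lipschitz on $H$.

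\begin{theorem}\label{thm:all}
Assume that preferences are homothetic and that $z$ has a regular density. There is $\kappa$ such that every CFMM, with an arbitrary closed set $K$, satisfies
\[
\min_{\pi\in H}\E|g_T-\pi\cdot z|\le\kappa L_T+O(1/T).
\]
\end{theorem}

The idea behind Theorem~\ref{thm:all} is that path independence makes the average tariff almost harmonic for the random walk with steps $z$. The proof is a quantitative version of the Choquet--Deny principle \cite{CD} that such functions are trivial. All proofs are in the appendix.

\subsection{Welfare and optimal liquidity}

\begin{corollary}\label{cor:opt}
Suppose that $\max\beta\le(1+1/\kappa)\min\beta$ on the support of $\D$, with $\kappa$ from the relevant theorem.
\begin{enumerate}
\item Every convex split-proof market maker has $\WF\le W^\star$.
\item Under the hypotheses of Theorem~\ref{thm:all}, if $\E[z\mid\omega]=0$, then every CFMM has $\WF\le W^\star$.
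\end{enumerate}
\end{corollary}

Since $\kappa$ does not depend on $f$, the hypothesis holds for all sufficiently small risk aversions. The bound is tight for homothetic preferences. The next statement is a variant of the large-liquidity limit in \cite{MDP}.

\begin{proposition}\label{prop:deep}
If preferences are homothetic, the CFMM with $C=m$ and $R_0=\lambda\bu$ has $\WF\to W^\star$ as $\lambda\to\infty$.
\end{proposition}

One might expect $\WF\le W^\star$ to hold without any condition on $\beta$. This fails even for Uniswap.

\begin{proposition}\label{prop:uni}
Consider the product economy with $m(x)=\sqrt{x_1x_2}$, $\Delta=\omega(1+\xi,1-\xi)$, $\sigma^2=\E\xi^2$ and risk aversion $\gamma$. The CFMM with $C(R)=R_1R_2$ and $R_0=(\lambda,\lambda)$ satisfies
\[
\WF=W^\star+\frac{\sigma^2}{4\lambda}\left((1-\gamma\sigma^2)\frac{\E\omega^2\;\E\omega^{1-\gamma}}{\E\omega}-2\,\E\omega^{2-\gamma}\right)+O(\lambda^{-3/2}).
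\]
\end{proposition}

For logarithmic utility, the bracket is positive exactly when $(1-\sigma^2)\E\omega^2>2(\E\omega)^2$. Then a deep pool is strictly better than an infinitely deep one. Large traders pay for moving the price, and all traders benefit from its dispersion, as in \cite{Wau}. For any $\gamma>0$ with $\gamma\sigma^2<1$, the bracket is positive if $\omega$ equals a large number $h$ with probability $1/h$ and equals $1$ otherwise. So the admissible risk aversion in Corollary~\ref{cor:opt} must depend on $\D$.

\section{Redistribution in split-proof market makers}

\subsection{Small tariffs}

A \textbf{tariff} is a smooth function $v:H\to\R$ with $v(0)=0$. At scale $\delta$ it allows the net trades $Z$ with $p^\star\cdot Z\le\delta v(PZ)$, so positive values are subsidies. Let $\iota_\Delta$ be the derivative of demand in wealth at $(p^\star,\omega)$, and let $-S_\Delta$ be the Slutsky matrix there. Then $p^\star\cdot\iota_\Delta=1$, $S_\Delta p^\star=0$, and $S_\Delta$ is positive definite on $H$. Define the \textbf{response} to $v$ by
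\[
\T v=v(z)\,\iota_\Delta+S_\Delta\nabla v(z).
\]

\begin{lemma}\label{lem:response}
For tariffs in a bounded subset of $C^2(H)$ and small $\delta$, the optimal trade $Z$ is unique. Uniformly in $v$ and $\Delta$,
\[
Z=z+\delta\,\T v+O(\delta^2),\qquad m(\Delta+Z)=\omega+\delta v(z)+O(\delta^2).
\]
\end{lemma}

We call $v$ \textbf{balanced} if $\E\T v=0$, that is, if all markets still clear to first order. Observe that $p^\star\cdot\E\T v=\E v(z)$. By the Slutsky equation, the linear tariff $v(y)=\pi\cdot y$ with $\pi\in H$ has $\E\T v=-J\pi$. Hence every tariff with $\E v(z)=0$ becomes balanced after adding a unique linear one.

\begin{theorem}\label{thm:impl}
Assume that $\Pr[z=0]=0$, and let $v$ be a balanced tariff. For every $\eta>0$ and all sufficiently small $\delta>0$, there is a split-proof market maker with
\[
\limsup_T\E|g_T-\delta v(z)|\le\eta\delta,\qquad \big|\WF-W^\star-\delta\,\E[\beta v(z)]\big|\le\eta\delta .
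\]
In particular $\limsup_TL_T\le\eta\delta$.
\end{theorem}

No shape restriction is placed on $v$. It may subsidize small trades in both directions, which would be a money pump if it were posted as a fixed menu.

The market maker never posts $v$. After each order, it makes other reserve positions more expensive by adding a fixed nonnegative bump, centered at the current position and vanishing there. Costs only rise, so splitting is useless. Since the reserves move almost as a random walk, the bumps left behind add up in expectation to a potential of that walk. The following lemma says that this potential can be almost arbitrary on the trades that actually occur. Depositing bumps along a trajectory is reminiscent of metadynamics \cite{LP}, where it serves a different purpose. Write $Q\phi(y)=\E\phi(y+z)$.

\begin{lemma}\label{lem:potential}
Assume that $\Pr[z=0]=0$. Let $v$ be a tariff with $\E v(z)<0$, and let $\eta>0$. There is a tariff $M$, constant outside a compact set, such that $QM-M$ attains its global minimum at $0$ and
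\[
\E\big[|M(z)-v(z)|+|\nabla M(z)-\nabla v(z)|\big]\le\eta .
\]
\end{lemma}

\subsection{Welfare above the Walrasian equilibrium}

\begin{theorem}\label{thm:beat}
If $\Pr[z=0]=0$ and $\E[\beta\mid z]$ is not almost surely constant, then some split-proof market maker has $\WF>W^\star$.
\end{theorem}

\begin{corollary}\label{cor:sep}
Consider a product economy with any number of assets, in which $\omega$ is not constant and $\xi$ has a regular density. There is $\gamma_0>0$ such that for every risk aversion $\gamma\in(0,\gamma_0]$,
\[
\sup_{\text{all CFMMs}}\WF\;=\sup_{\text{convex split-proof}}\WF\;=\;W^\star\;<\sup_{\text{split-proof}}\WF .
\]
\end{corollary}

In these economies, a split-proof design can improve on the Walrasian equilibrium, but only by giving up both path independence and convexity.

\section{Future Work}

The best CFMM remains unknown in the regime where the bracket of Proposition~\ref{prop:uni} is positive. So does the size of the gap in Corollary~\ref{cor:sep}. Our traders visit once, and split-proofness concerns consecutive orders. It does not cover a speculator who returns after other users have traded, or a builder who reads transactions and trades around them. It would be interesting to know how much redistribution survives such players.

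\appendix
\section{Appendix}

\textbf{Common estimates}: Here and in the next two proofs, the market maker is split-proof. The constants in $\lesssim$ and $O(\cdot)$ depend only on $\D$, $p^\star$ and the indifference sets. Let $z_t$ and $\omega_t$ be the Walrasian trade and the wealth of trader $t$, and put
\[
Z_t=x_t-\Delta_t,\qquad \ell_t=p^\star\cdot x_t-m(x_t)\ge0,\qquad p_t=\frac{\nabla U(x_t)}{\|\nabla U(x_t)\|_1},\qquad q_t=p_t-p^\star .
\]
We have $m(x_t)-\omega_t=p^\star\cdot Z_t-\ell_t$ and $\sum_{t\le T}Z_t=R_0-R_T$. Therefore
\begin{equation}\label{eq:L}
\bar L:=\frac1T\Big(1+|R_0|+\E[p^\star\cdot R_T]+\sum_{t\le T}\E\ell_t\Big)=L_T+O\Big(\frac{1+|R_0|}T\Big).
\end{equation}
All terms of $\bar L$ are nonnegative. In particular $\liminf_TL_T\ge0$.

Let $t\ge2$. Then $U(x_t)\ge U(\Delta_t)$, and $\min_ix_{t,i}$ is bounded by the Observation. By (A1) and (A3) there are two cases. Either $x_t$ is \emph{large}, meaning $\ell_t\gtrsim1+|x_t|$, or it lies in a fixed compact subset of $\R^l_{++}$. In the second case, let $E$ be the expenditure function at utility $U(x_t)$. Its Hessian is the Slutsky matrix and $x_t=\nabla E(p_t)$, so
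\[
\ell_t=E(p_t)+\nabla E(p_t)\cdot(p^\star-p_t)-E(p^\star)\gtrsim|q_t|^2 .
\]
In both cases,
\begin{equation}\label{eq:basic}
|q_t|^2\lesssim\ell_t,\qquad |Z_t|\lesssim1+\ell_t\qquad(t\ge2).
\end{equation}
Also $|Z_1|\lesssim1+|R_0|$ and $|R_T|\lesssim p^\star\cdot R_T$. Hence
\begin{equation}\label{eq:clear}
\E\Big|\sum_{t=a}^bZ_t\Big|\lesssim T\bar L\qquad\text{for }a\in\{1,2,3\},\ b\in\{T-1,T\}.
\end{equation}

\textbf{Proof \ref{thm:convex}}: By convexity, $R_t$ minimizes $p_t\cdot R$ over $K_t$. This set contains $R_{t-1}$, $R_{t+1}$ and $R_{t+2}$. So, for $t\ge2$,
\begin{equation}\label{eq:signs}
p_t\cdot Z_t\ge0,\qquad p_{t-1}\cdot Z_t\le0,\qquad s_t:=-p_{t-1}\cdot(Z_t+Z_{t+1})\ge0 .
\end{equation}
The bundle $x_t$ is the demand at price $p_t$ and wealth $p_t\cdot\Delta_t+p_t\cdot Z_t$, and $0\le p_t\cdot Z_t\le|p_t-p_{t-1}||Z_t|$. Expanding demand and using \eqref{eq:basic} gives
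\begin{equation}\label{eq:expand}
Z_t=z_t+D_pz(\Delta_t,p^\star)\,q_{t-1}+O(|p_t-p_{t-1}|+\ell_t).
\end{equation}
For large $x_t$ this holds trivially. In particular $|Z_t-z_t|\lesssim|q_{t-1}|+|q_t|+\ell_t$.

The variables $z_t$ and $z_{t+1}$ are centered and independent of $q_{t-1}$. Hence
\[
\E s_t=-p^\star\cdot\E[Z_t+Z_{t+1}]-\E\big[q_{t-1}\cdot(Z_t-z_t+Z_{t+1}-z_{t+1})\big].
\]
The $q_t$ are bounded, so \eqref{eq:basic} and \eqref{eq:clear} yield $\sum_{t=2}^{T-1}\E s_t\lesssim T\bar L$. On the other hand,
\[
s_t=-p_{t-1}\cdot Z_t-p_t\cdot Z_{t+1}+(p_t-p_{t-1})\cdot Z_{t+1}.
\]
By \eqref{eq:signs}, it follows that
\[
s_t\ge\big((p_t-p_{t-1})\cdot z_{t+1}\big)_+-|p_t-p_{t-1}|\,|Z_{t+1}-z_{t+1}|.
\]
The expectations of the last term again sum to $O(T\bar L)$. Since $z$ is centered and spans $H$, we have $\E(a\cdot z)_+\gtrsim|a|$ for all vectors $a$ whose coordinates sum to zero. We conclude that
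\[
\sum_{t=2}^T\E|p_t-p_{t-1}|\lesssim T\bar L .
\]
So the error in \eqref{eq:expand} has average expected norm $O(\bar L)$.

Let $\bar q=\frac1T\sum_{t=2}^T\E q_{t-1}$. Averaging \eqref{eq:expand} and using \eqref{eq:clear} gives $|J\bar q|\lesssim\bar L$. The kernel of $J$ is spanned by $p^\star$ and the coordinates of $\bar q$ sum to zero, so $|\bar q|\lesssim\bar L$. Now average \eqref{eq:expand} conditionally on $\Delta_t=\Delta$. This shows that $g_T(\Delta)$ equals $p^\star\cdot D_pz(\Delta,p^\star)\bar q$ up to an error $O(\bar L)$ in $L^1(\D)$. Thus $\E|g_T|\lesssim\bar L$. $\square$

\textbf{Proof \ref{thm:all}}: Here $z=-P\Delta$. Put
\[
X_t=P(R_0-R_t),\qquad A_t=X_{t-1}+z_t,\qquad e_t=Px_t,
\]
so that $X_t=A_t+e_t$. Let $\langle y\rangle=\sqrt{1+|y|^2}$ and $\theta(y)=\langle y\rangle-1$. Then $\theta(y)$ is comparable to $\min(|y|,|y|^2)$, and $|\nabla\theta|^2\le2\theta$. If $x_t$ is not large, homotheticity gives $|e_t|\lesssim|q_t|$. Thus $\theta(e_t)\lesssim\ell_t$ for all $t\ge2$.

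\emph{Step 1: a Lipschitz potential.} There is $c_0$ such that
\[
m\big(e+(w+c_0\theta(e))\bu\big)\ge w\qquad\text{for all }e\in H\text{ and }w\ge\min_{\operatorname{supp}\D}m .
\]
For small $e$ this follows from $m(s\bu+e)\ge s-O(|e|^2/s)$. For the remaining $e$ it suffices that $e+c_0\theta(e)\bu\ge0$.

By choosing $R\in K$, trader $t$ would obtain a bundle with projection $e=P(R_0-R)-A_t$ and value $p^\star\cdot x_t+p^\star\cdot(R_t-R)$. By optimality, this value is at most $m(x_t)+c_0\theta(e)$. Therefore
\begin{equation}\label{eq:rp}
p^\star\cdot R_t\le p^\star\cdot R+c_0\theta\big(P(R_0-R)-A_t\big)\qquad(R\in K).
\end{equation}
Define the $2c_0$-Lipschitz function
\[
\Psi(a)=\min_{R\in K}\big\{p^\star\cdot R+2c_0\theta(P(R_0-R)-a)\big\}.
\]
Let $\hat e$ be the argument of $\theta$ at a minimizer for $a=A_t$. By \eqref{eq:rp}, and by comparison with $R=R_t$,
\[
c_0\theta(\hat e)\le\Psi(A_t)-p^\star\cdot R_t\le2c_0\theta(e_t).
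\]
Since $A_t$ has a density, $\Psi$ is almost surely differentiable at $A_t$, with gradient $-2c_0\nabla\theta(\hat e)$. So, for $t\ge2$,
\begin{equation}\label{eq:pot}
|\nabla\Psi(A_t)|^2\lesssim\ell_t,\qquad m(x_t)-\omega_t=p^\star\cdot R_{t-1}-\Psi(X_{t-1}+z_t)+O(\ell_t).
\end{equation}

From now on, let $t$ be uniform on $\{2,\dots,T\}$, and write $X=X_{t-1}$, $A=A_t$, $X'=X_t$ and $e=e_t$. We record three facts.
\begin{itemize}
\item[(i)] $A-X$ has density $\rho$ and is independent of $X$.
\item[(ii)] $\E\theta(e)+\E|\nabla\Psi(A)|^2\lesssim\bar L$.
\item[(iii)] The laws of $X$ and $X'$ differ by $O(1/T)$, hence by $O(\bar L)$, in total variation. For Lipschitz $\phi$, telescoping and \eqref{eq:clear} give $|\E\phi(X')-\E\phi(X)|\lesssim\operatorname{Lip}(\phi)\bar L$.
\end{itemize}
Let $\Phi(y)=\E\Psi(X+y)$. By \eqref{eq:pot}, $g_T+\Phi(z)$ is constant up to $O(\bar L)$ in $L^1(\D)$. We will show that $\Phi$ is within $O(\bar L)$ of an affine function in $L^1(\rho)$. This proves the theorem, because $\E g_T=-L_T$ and $\E z=0$ then control the constant term. By duality, it is enough to prove
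\begin{equation}\label{eq:goal}
\Big|\int\tau\Phi\Big|\lesssim\bar L\qquad\text{whenever }|\tau|\le\rho,\quad\int\tau=0,\quad\int y\,\tau(y)\,dy=0 .
\end{equation}

\emph{Step 2: the gradient is small near the state.} Let $\mu$ be the density of $A$, and let $z'$ be a fresh copy of $z$. We have $\|\sqrt\rho(\cdot-y)-\sqrt\rho\|_2^2\lesssim\theta(y)$. By joint convexity, the squared Hellinger distance between the laws of $X'+z'$ and $A+z'$ is $O(\bar L)$. Together with (iii), this gives $\|\sqrt\mu-\sqrt{\mu*\rho}\|_2\lesssim\sqrt{\bar L}$. Convolution contracts the Hellinger distance, so
\[
\|\sqrt\mu-\sqrt{\mu*\rho^{*n}}\|_2\lesssim n\sqrt{\bar L}.
\]
Since $\nabla\Psi$ is bounded, (i), (ii) and the triangle inequality in $L^2$ give
\[
\E\int|\nabla\Psi(X+y)|^2\rho^{*n}(y)\,dy\lesssim n^2\bar L\qquad(n\ge1).
\]
For a bounded centered density with finite variance, the densities of normalized sums converge uniformly to the Gaussian density \cite[\S19]{BR}. So $\rho^{*n}\gtrsim n^{-d/2}$ on $\{|y|\le\sqrt n\}$ for large $n$. Hence $\E\int_{|y|\le r}|\nabla\Psi(X+y)|^2dy\lesssim r^{d+4}\bar L$ for $r\ge1$. Summing over dyadic $r$,
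\begin{equation}\label{eq:G}
\E G(X)\lesssim\bar L,\qquad\text{where }G(a)=\int|\nabla\Psi(a+y)|^2\langle y\rangle^{-d-5}dy .
\end{equation}
The function $G$ is bounded, and $G(a+y)\lesssim\langle y\rangle^{d+5}G(a)$.

\emph{Step 3: the law of the state is flat.} This is a discrete analogue of the Fisher information bound for invariant measures in \cite{BoR}. Let $N$ be an independent variable with density $k\propto\exp(-\langle y\rangle)$. Let $\nu$ and $\nu'$ be the densities of $X+N$ and $X'+N$. Since $|\nabla k|+|D^2k|\lesssim k$, the function $\psi=\log\nu$ has bounded first and second derivatives. In particular $\nu*\rho\lesssim\nu$. Put
\[
I=\int|\nabla\psi|^2\nu,\qquad B=\sqrt{\bar L(I+\bar L)},\qquad D=\E[\psi(X+N)-\psi(A+N)].
\]
We claim that $I\lesssim\bar L$. Both $\E|\nabla\psi(A+N)|^2$ and $\E|\nabla\psi(X'+N)|^2$ are $O(I+\bar L)$. Replace $X$ by $X'$ in $D$ using (iii). Taylor's formula and Cauchy--Schwarz then give
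\[
D\lesssim\E\big[\min(|e|,1)\,|\nabla\psi(X'+N)|\big]+\bar L\lesssim B .
\]
By (i), $D$ is an average of relative entropies, each of which dominates a squared Hellinger distance:
\[
D\ge\int\rho(y)\,\|\sqrt\nu-\sqrt\nu(\cdot+y)\|_2^2\,dy\gtrsim\sup_{y\in\operatorname{supp}\rho}\|\sqrt\nu-\sqrt\nu(\cdot+y)\|_2^2 .
\]
The second inequality follows from Plancherel's identity and $1-\operatorname{Re}\hat\rho(s)\gtrsim\min(1,|s|^2)$. Next,
\[
\nabla(\nu*\rho)(a)=\int\nabla\rho(y)\big(\nu(a-y)-\nu(a)\big)dy,
\]
and $|\nu(a-y)-\nu(a)|\lesssim\sqrt{\nu(a)}\,|\sqrt{\nu(a-y)}-\sqrt{\nu(a)}|$ for bounded $y$. Therefore
\[
\Big|\int\nabla\psi\cdot\nabla(\nu*\rho)\Big|\lesssim\sqrt{ID}.
\]
Moreover, $|\nabla k(a)-\nabla k(a')|\lesssim\min(|a-a'|,1)(k(a)+k(a'))$. This gives
\[
\Big|\int\nabla\psi\cdot\nabla(\nu'-\nu*\rho)\Big|\lesssim\E\big[\min(|e|,1)\big(|\nabla\psi(A+N)|+|\nabla\psi(X'+N)|\big)\big]\lesssim B .
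\]
Finally, $|\int\nabla\psi\cdot\nabla(\nu-\nu')|\lesssim\bar L$ by (iii). Adding the three bounds,
\[
I=\int\nabla\psi\cdot\nabla\nu\lesssim\sqrt{IB}+B .
\]
Thus $I\lesssim B$, which means $I\lesssim\bar L$.

\emph{Step 4: two families of test functions.} Call $h$ a \emph{kernel} if $|h(y)|\lesssim\langle y\rangle^{-d-5}$. For a kernel, $\phi(a)=\int h(y)\Psi(a+y)dy$ satisfies $|\nabla\phi|^2\lesssim G$. Considering $|e|\le1$ and $|e|>1$ separately, we get $|\phi(X')-\phi(A)|\lesssim\theta(e)+G(X)$. By (i)--(iii) and \eqref{eq:G},
\[
\Big|\int(h-\rho*h)\,\Phi\Big|=|\E\phi(X)-\E\phi(A)|\lesssim\bar L .
\]
Integration by parts and Step 3 also give
\[
\Big|\int\partial_i\partial_j(k*h)\,\Phi\Big|=\Big|\int\partial_i\nu\,\partial_j\phi\Big|\lesssim\sqrt{I\;\E G(X+N)}\lesssim\bar L .
\]

\emph{Step 5: decomposition.} It remains to write every $\tau$ in \eqref{eq:goal} as
\[
\tau=(h_0-\rho*h_0)+\sum_{i,j}\partial_i\partial_j(k*h_{ij}),
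\]
with kernels whose bounds are uniform in $\tau$. Fix a smooth, even, compactly supported $\chi$ that equals $1$ near $0$ and is supported where the smooth function $\hat k$ does not vanish. The moment conditions give $\hat\tau(s)=\sum s_is_j\tau_{ij}(s)$, where each derivative of $\tau_{ij}$ is bounded uniformly in $\tau$. Set
\[
\hat h_{ij}=-\frac{\chi\tau_{ij}}{\hat k},\qquad \hat h_0=\frac{(1-\chi)\hat\tau}{1-\hat\rho}=\hat\tau-\chi\hat\tau+\frac{1-\chi}{1-\hat\rho}\,\hat\tau\hat\rho .
\]
The functions $\hat h_{ij}$ and $\chi\hat\tau$ are smooth with compact support, and $\tau$ is bounded with compact support. All derivatives of $\hat\tau$ and $\hat\rho$ lie in $L^2\cap L^\infty$, and $|1-\hat\rho|\gtrsim1$ on the support of $1-\chi$. So the last term has integrable derivatives of every order, and its inverse transform decays faster than any power. This proves \eqref{eq:goal}. $\square$

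\textbf{Proof \ref{cor:opt}}: Concavity of $f$ gives $\frac1T\sum_t\E U(x_t)-W^\star\le\E[\beta g_T]$. In the first case let $h=g_T$. In the second let $h=g_T-\pi\cdot z$, with $\pi$ from Theorem~\ref{thm:all}, and note that $\E[\beta z]=0$. In both cases $\E[\beta g_T]=\E[\beta h]$ and $\E h=-L_T$. Hence
\[
\E[\beta h]\le-L_T\min\beta+(\max\beta-\min\beta)\,\E|h|\le\min\beta\,\big(\E|h|/\kappa-L_T\big)\le O(1/T).\quad\square
\]

\textbf{Proof \ref{prop:deep}}: The function $m$ is superadditive, with equality only for proportional bundles. So $R_t$ is proportional to $R_{t-1}+\Delta_t$, and
\begin{equation}\label{eq:prop}
m(x_t)=m(R_{t-1}+\Delta_t)-\lambda .
\end{equation}
Thus $R_t/\lambda$ stays in the intersection of $\{m=1\}$ with the convex cone generated by $\operatorname{supp}\D$, which is compact. It follows that $m(x_t)=\nabla m(R_{t-1})\cdot\Delta_t+O(1/\lambda)$.

We have $\nabla m(R)\cdot\bu\ge1$, with equality only if $R$ is proportional to $\bu$. Since $\liminf_TL_T\ge0$, the long-run average of $\E[\nabla m(R_t)\cdot\bu-1]$ is $O(1/\lambda)$. So the time-averaged law of $R_t/\lambda$ concentrates at $\bu$ as $\lambda\to\infty$. Since $\nabla m(\bu)=p^\star$, the result follows. $\square$

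\textbf{Proof \ref{prop:uni}}: Write the current reserves as $\lambda(e^r,e^{-r})$. By the previous proof, $r$ stays in a fixed compact interval. Put $a=\xi\cosh r-\sinh r$. Expanding the proportional update and \eqref{eq:prop}, the next state $r'$ and the trader's bundle $x$ satisfy
\[
r'-r=\frac{\omega a}\lambda+O(\lambda^{-2}),\qquad m(x)=\omega(\cosh r-\xi\sinh r)-\frac{\omega^2a^2}{2\lambda}+O(\lambda^{-2}).
\]
Let a bar denote integration against any limit point of the time-averaged laws of $r$. Telescoping $r^2$ gives
\[
2\,\E\omega\;\overline{r\sinh r}=\frac{\sigma^2\E\omega^2}\lambda+O\big(\overline{|r|}/\lambda+\lambda^{-2}\big),
\]
so $\overline{r^2}=O(1/\lambda)$. Telescoping $r^4$ gives $\overline{r^4}=O(\overline{r^2}/\lambda+\lambda^{-2})=O(\lambda^{-2})$. Therefore
\[
\overline{r^2}=\frac{\sigma^2\E\omega^2}{2\lambda\E\omega}+O(\lambda^{-3/2}),\qquad\overline{|r|^3}=O(\lambda^{-3/2}).
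\]
Now average the Taylor expansion
\[
\E[f(m(x))\mid r]-W^\star=\frac{r^2}2(1-\gamma\sigma^2)\E\omega^{1-\gamma}-\frac{\sigma^2\E\omega^{2-\gamma}}{2\lambda}+O\big(|r|^3+|r|/\lambda+\lambda^{-2}\big).\quad\square
\]

\textbf{Proof \ref{lem:response}}: Optimal bundles lie in a fixed compact subset of $\R^l_{++}$, and the constraint binds. By the first-order condition, $\Delta+Z$ is the demand at the price and wealth
\[
p=p^\star-\delta P^\top\nabla v(PZ),\qquad p\cdot\Delta+\delta\big(v(PZ)-\nabla v(PZ)\cdot PZ\big).
\]
This is a fixed point equation for $Z$ with Lipschitz constant $O(\delta)$. So its solution is unique and equals $z+O(\delta)$. Substituting this back and applying the Slutsky equation gives the expansion of $Z$. The expansion of $m$ follows from $\nabla m(\Delta+z)=p^\star$. $\square$

\textbf{Proof \ref{lem:potential}}: We may assume that $v$ has compact support.

\emph{Step 1: a local minimum.} Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. For $c\in H$ and small $r>0$, put
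\[
\phi_c(y)=(c\cdot y-|y|^2)\chi(y),\qquad\tilde v(y)=v(y)+r\phi_c(y/r).
\]
The gradient of $Q\tilde v-\tilde v$ vanishes at $0$ exactly when
\[
c=\E\nabla v(z)-\nabla v(0)+\E\nabla\phi_c(z/r).
\]
The last term is affine in $c$, and its coefficients tend to zero with $r$ because $\Pr[z=0]=0$. So there is a solution $c$ that stays bounded as $r\to0$. For the same reason, $\tilde v$ approximates $v$ in the required sense, and the Hessian of $Q\tilde v-\tilde v$ at $0$ is $(2\,\mathrm{Id}+o(1))/r$. Fix a small $r$. Then $Q\tilde v-\tilde v$ has a local minimum at $0$, with value $-\epsilon:=\E\tilde v(z)<0$.

\emph{Step 2: a correction that no Walrasian trade sees.} Let $\varphi:\R\to\R$ be smooth, convex and Lipschitz, with $\varphi=0$ on $(-\infty,0]$ and $\varphi''>0$ on $(0,\infty)$. For unit vectors $n\in H$, let $h(n)$ be the maximum of $n\cdot y$ over the support of $z$. Integrating over the unit sphere, define
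\[
F(y)=\int\varphi\big(n\cdot y-h(n)\big)\,dn .
\]
This function is smooth, Lipschitz and nonnegative, and it tends to infinity with $|y|$. It vanishes, together with its gradient, at $0$ and on the support of $z$.

Jensen's inequality gives $QF\ge F$, and the inequality is strict at every $y\ne0$. Indeed, if $n\cdot y>0$, then $n\cdot(y+z)-h(n)$ is a non-constant variable that is positive with positive probability. So $\varphi$ is not affine on the convex hull of its support.

Choose a ball $\mathcal B$ centered at $0$ outside which $Q\tilde v-\tilde v=0$. By Step 1 and compactness, there is $a>0$ such that
\[
Q\tilde v-\tilde v+a(QF-F)\ge-\epsilon\qquad\text{on }\mathcal B .
\]

\emph{Step 3: truncation.} Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(s)=s$ for $s\le1$ and $\vartheta$ constant for $s\ge2$. Put $F_j=j\,\vartheta(F/j)$. Since $F$ is Lipschitz and $z$ is bounded,
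\[
QF_j-F_j\ge\vartheta'(F/j)(QF-F)-O(1/j)\ge-O(1/j)\qquad\text{on }H .
\]
For large $j$ we therefore have $a(QF_j-F_j)\ge-\epsilon$ everywhere, and $QF_j-F_j=QF-F$ on $\mathcal B$. Then $M=\tilde v+aF_j$ satisfies $QM-M\ge-\epsilon$, with equality at $0$. On the support of $z$ it has the same values and gradient as $\tilde v$. $\square$

\textbf{Proof \ref{thm:impl}}: \emph{Step 1: a small surplus.} By regularity, some tariff $v_1(y)=\pi\cdot y-|y|^2$ has $\E\T v_1=-\E|z|^2\,\bu\ll0$. Apply Lemma~\ref{lem:potential} to $v$ plus a small positive multiple of $v_1$. We obtain $M$ such that $\E\T M\ll0$ and $\E|M(z)-v(z)|$ is as small as we wish. Fix $M$, and define the bump
\[
b=QM-M-\E M(z).
\]
Then $b\ge0$, $b(0)=0$, and $b$ is constant outside a compact set. We will next choose a large integer $n$, then a small $\delta$, and finally $R_0$. Constants may now depend on $M$, and $O_n$ also allows dependence on $n$.

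\emph{Step 2: the market maker.} Let $X_t=P(R_0-R_t)$ and
\[
K_t=\big\{R\in\R^l_+:\ p^\star\cdot(R-R_0)\ge\delta\,\Psi_t(P(R_0-R))\big\}.
\]
The function $\Psi$ is initially zero. It is updated in epochs, and is constant at the start of each. Below, $X$ denotes the current position.
\begin{enumerate}
\item Before each of the first $n$ orders of the epoch, add $b(\cdot-X)$ to $\Psi$.
\item After these orders, replace $\Psi$ by $\chi\Psi+(1-\chi)\sup\Psi$. Here $\chi=\chi_0(\cdot-X)$, for a fixed smooth $\chi_0:H\to[0,1]$ supported in the unit ball with $\chi_0(0)=1$.
\item Keep this function until the position leaves that unit ball. Then replace $\Psi$ by the constant $\sup\Psi$ and start a new epoch.
\end{enumerate}
Every update weakly raises $\Psi$ everywhere and leaves it unchanged at the current position. Thus $R_t\in K_{t+1}\subseteq K_t$ after any orders, and the market maker is split-proof.

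Since $\Psi\ge0$, some reserve is always positive, so optimizing traders make the constraint bind. Apart from the requirement $R_t\ge0$, trader $t$ therefore faces the tariff
\[
v_t(y)=\Psi_t(X_{t-1})-\Psi_t(X_{t-1}+y).
\]
It is independent of $\Delta_t$, and its $C^2$ norm is $O(n)$. We first study the \emph{free} process, in which $R_t\ge0$ is ignored. Its epochs are independent and identically distributed up to translation, and Lemma~\ref{lem:response} applies to every trade.

\emph{Step 3: the average tariff.} Consider the first epoch, and let $Y_k=z_1+\dots+z_k$. Then $X_k=Y_k+O_n(\delta)$ for $k\le n$. Up to $O_n(\delta)$ in $C^1$, we obtain for $k\le n$
\begin{equation}\label{eq:tele}
\E v_k(y)=\sum_{i=0}^{k-1}\big(Q^ib(0)-Q^ib(y)\big)=M(y)-\big(Q^kM(y)-Q^kM(0)\big).
\end{equation}
By the central limit theorem, $\sup_y\Pr[|Y_k-y|\le r]\to0$ for every fixed $r$. Since $\nabla M$ has compact support, $\nabla Q^kM\to0$ uniformly. So the right side of \eqref{eq:tele} converges to $M$ in $C^1$ on bounded sets as $k\to\infty$.

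Now consider the waiting phase. Let $\Lambda$ be the largest number of the points $X_0,\dots,X_{n-1}$ in a unit ball. The tariffs of this phase have $C^1$ norm $O(\Lambda)$. For small $\delta$,
\[
\E\Lambda^2\le\sum_{i,j<n}\Pr[|Y_i-Y_j|\le3]=o(n^2),
\]
so $\E\Lambda=o(n)$. There are also a direction and a constant $c>0$, independent of $n$, with the following property for small $\delta$: given the past, each trade moves $X$ by at least $c$ in that direction with probability at least $c$. Hence, given the first $n$ trades, the waiting phase has expected length $O(1)$.

Let $\bar v$ be the expected sum of the tariffs in an epoch, divided by its expected length. We have shown that
\[
\bar v=M+\varepsilon_n+O_n(\delta)
\]
in $C^1$ on the support of $z$, where $\varepsilon_n$ denotes an error that tends to zero as $n\to\infty$. Now use independence of $v_t$ and $\Delta_t$, Lemma~\ref{lem:response}, and the renewal--reward theorem. In the free process, as $T\to\infty$,
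\begin{align*}
\tfrac1T\textstyle\sum_{t\le T}Z_t&\to\delta\,\E\T\bar v+O_n(\delta^2)&&\text{almost surely},\\
g_T&=\delta\bar v(z)+O_n(\delta^2)+o(1)&&\text{in }L^1(\D),\\
\tfrac1T\textstyle\sum_{t\le T}\E U(x_t)&\to W^\star+\delta\,\E[\beta\bar v(z)]+O_n(\delta^2).
\end{align*}

\emph{Step 4: finite reserves.} For large $n$ and small $\delta$, the first limit is negative in every coordinate, because $\E\T M\ll0$. So each coordinate of $\sum_{t\le T}Z_t$ has an almost surely finite supremum over $T$. The free trades do not depend on $R_0$. We can therefore choose $R_0\gg0$ so that the free reserves stay nonnegative forever with probability at least $1-\delta^2$. On this event, the actual process coincides with the free one. In both processes all bundles lie in a fixed compact subset of $\R^l_{++}$. So the complementary event changes gains and welfare by $O(\delta^2)$. The choices announced in Step 1 now give both inequalities. Since $\E v(z)=0$, the bound on $L_T$ follows. $\square$

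\textbf{Proof \ref{thm:beat}}: By Theorem~\ref{thm:impl}, it suffices to find a balanced tariff with $\E[\beta v(z)]\ne0$, because we may change its sign. Let $v_0$ be any tariff with $\E v_0(z)=0$. Then $v(y)=v_0(y)+\pi\cdot y$ is balanced for $\pi=(J|_H)^{-1}\E\T v_0$, and
\begin{equation}\label{eq:gain}
\E[\beta v(z)]=\E[\beta v_0(z)]+\mu\cdot\E\T v_0,\qquad\mu=(J|_H)^{-\top}\E[\beta z]\in H .
\end{equation}

Suppose that $\mu=0$ and that \eqref{eq:gain} vanishes for every such $v_0$. Then the functional $\phi\mapsto\E[\beta\phi(z)]$ on smooth functions is a linear combination of $\phi\mapsto\phi(0)$ and $\phi\mapsto\E\phi(z)$. Since $\Pr[z=0]=0$, this forces $\E[\beta\mid z]$ to be constant, a contradiction.

If $\mu\ne0$, we perturb the price faced by the most extreme trades, as in the no-distortion-at-the-top argument \cite{Sea}. Let $E_s=\E\exp(s\mu\cdot z)\ge1$, and take
\[
v_0(y)=\exp(s\mu\cdot y)-1-(E_s-1)\frac{|y|^2}{\E|z|^2}.
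\]
Then \eqref{eq:gain} equals $s\,\E[(\mu\cdot S_\Delta\mu)\exp(s\mu\cdot z)]+O(E_s)$. Since $\mu\cdot S_\Delta\mu$ is bounded below by a positive constant, this is positive for large $s$. $\square$

\textbf{Proof \ref{cor:sep}}: We have $\E[z\mid\omega]=0$. Given $\omega$, the density $\rho_\omega$ of $z=-\omega\xi$ satisfies $|\nabla\rho_\omega|\lesssim\sqrt{\rho_\omega}$, uniformly in $\omega$. By Jensen's inequality, so does $\rho=\E\rho_\omega$. Hence $z$ has a regular density.

The ratio $\max\beta/\min\beta=(\max\omega/\min\omega)^\gamma$ tends to $1$ as $\gamma\to0$, while $\kappa$ is independent of $\gamma$. Corollary~\ref{cor:opt} and Proposition~\ref{prop:deep} give the two equalities. For every $\gamma>0$,
\[
\operatorname{Cov}(\beta,|z|^2)=\E|\xi|^2\operatorname{Cov}(\omega^{-\gamma},\omega^2)<0 .
\]
So $\E[\beta\mid z]$ is not constant, and Theorem~\ref{thm:beat} gives the strict inequality. $\square$

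\end{document}
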